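# A SHARP ONE-THIRD CEILING: COUPLING DESIGN FOR HIGH-DIMENSIONAL LINEAR FLOW MATCHING WITH ALIGNED CROSS-COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow-matching couplings with equal cross-covariance give linear velocity models the same population loss, but different finite-sample risks. Recent work uses this freedom to cut the leading risk coefficient of a scalar model by 65.5%. We determine how much can be gained when a full matrix field is learned. We take Gaussian endpoints, least-squares training, exact integration, and a *saturated* linear model, meaning one with the first-order risk of unrestricted time dependence. The cross-covariance is fixed, positive semidefinite, and commutes with the target covariance. We solve the design problem as the dimension $d$ grows, with target scales bounded above and below and correlations bounded away from one. An asymptotically optimal coupling applies the optimal transport map and reverses a set of principal axes chosen by a single uniform variable. Its limiting relative gain over the Gaussian coupling is at most $1/3$, and this constant is sharp. At zero cross-covariance the gain is at most $1/6$. Couplings whose mean velocity remains linear gain only $O(1/d)$. For the full-matrix version of the model behind the 65.5% figure, the best gain at zero cross-covariance is below $3.25/(d+1)$, and we find its exact asymptotic constant.

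## 1 INTRODUCTION

A flow-matching model is trained on straight paths whose endpoints are drawn from a coupling of noise and data (Lipman et al., 2023). If the model is linear in space, its population loss sees only the second moments of that coupling. Anonymous (2027) showed that the fourth moments still affect the generation risk after $n$ samples, and reduced their optimization to a quartic transport problem. In a scalar temporal model, they obtain an explicit relative gain above $27/256$ and an optimized gain of 65.5%. These gains extend to diagonal models in every dimension. The full-matrix case is left open. We ask: *once second moments are fixed and all coordinates interact, how much can the best coupling save?*

We give an exact high-dimensional answer for Gaussian endpoints and saturated linear models, when the cross-covariance is positive semidefinite and commutes with the target covariance. The bounds are nonasymptotic in $d$. Their error is $O(d^{-1/2})$ when the target scales are bounded above and below and the correlations stay away from one.

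First, the quartic transport problem has an explicit limiting value, attained by a random reflection of the transport map (Theorem 2). Second, that value never improves on the Gaussian coupling by more than one third, and no smaller constant is valid (Theorem 3). Third, the gain vanishes as $d$ grows if the coupling must keep a linear mean velocity (Theorem 5). It also vanishes for the single time profile of Anonymous (2027) with a full coefficient matrix, at zero cross-covariance (Theorem 6).

**Relation to prior work.** The design problem and the uniform risk expansion are due to Anonymous (2027). Zhang and Zheng (2027) study couplings that share the whole probability path and mean velocity. They show that a randomly signed quarter-turn removes all gradient noise in a radial model while increasing it in a full-matrix model, and they derive a variance floor from output biases. Theorem 5 bounds the terminal-risk gain of every coupling that shares the Gaussian flow. Minibatch transport (Pooladian et al., 2023; Chen and Levine, 2026) and gradient-aware matching (Han et al., 2026) change the population objective, so our ceilings do not limit their total benefit.

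The standard tools used here are Riesz representers (Newey, 1994), the local Bures metric (Bhatia et al., 2019), and extremality of comonotone variables (Hoeffding, 1940). Multiplying a normal variable by a random sign is the textbook example of uncorrelated dependent normals. What is new is that *a version of this example is asymptotically optimal among all couplings with the same aligned cross-covariance, and its advantage has a sharp universal bound*.

## 2 SATURATED MODELS AND THEIR TERMINAL RISK

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim\mathcal N(0,\Sigma)$. Put $X_t=(1-t)X_0+tX_1$ and $U=X_1-X_0$, with $t$ uniform on $[0,1]$ and independent of the endpoints.

Call $C=\mathbb EX_1X_0^\top$ *aligned* if it is symmetric, positive semidefinite, and commutes with $\Sigma$. The independent coupling and entropic transport plans (Janati et al., 2020) have this property. After a rotation,

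$$\Sigma=\operatorname{diag}(s_i^2),\qquad C=\operatorname{diag}(\rho_is_i).$$

We assume $s_i>0$ and $0\le\rho_i<1$. Let $\Pi_\rho$ be the set of **all** couplings $\gamma$ with this cross-covariance, and let $\gamma^G$ be its Gaussian member. No symmetry or smoothness is required of $\gamma$.

Write $X_0=x$ and $X_1=\Sigma^{1/2}y$, and whiten the path:

$$q_i(t)=(1-t)^2+2\rho_is_it(1-t)+s_i^2t^2,\qquad D=\operatorname{diag}(\sqrt{q_i}),\qquad Z=D^{-1}X_t. \tag{1}$$

Every $\gamma\in\Pi_\rho$ has $\mathbb EZZ^\top=I$ and $\mathbb E\dot ZZ^\top=0$ at each time. The best linear field is therefore $A_\star=\dot DD^{-1}$. Its residual is $U-A_\star X_t=D\dot Z$, and its flow generates the target exactly.

A model is a finite-dimensional space $\mathcal A$ of continuous matrix functions containing $A_\star$, with velocities $v(x,t)=A(t)x$. We fit it by least squares on $n$ independent triples $(X_0,X_1,t)$. The fit is projected onto a fixed compact convex neighborhood of $A_\star$, with a fixed default on singular samples. The ODE is integrated exactly. Let $\mathfrak R_n(\gamma)$ be the expected squared Wasserstein distance from the generated law to $\mathcal N(0,\Sigma)$.

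We call $\mathcal A$ **saturated** if it also contains $D^{-1}\Theta D^{-1}$ for every constant symmetric matrix $\Theta$.

**Proposition 1 (Risk as a path energy).** *For every saturated model, uniformly over $\gamma\in\Pi_\rho$,*

$$\mathfrak R_n(\gamma)=\frac{S(\gamma)}n+O(n^{-3/2}),\qquad S(\gamma)=\sum_{i,j}\omega_{ij}\,\mathbb E\int_0^1\big[\partial_t(Z_iZ_j)\big]^2dt, \tag{2}$$

*where $\omega_{ij}=s_i^2s_j^2/(2s_i^2+2s_j^2)$. Along any increasing sequence of models whose union is dense in $L^2([0,1];\mathbb R^{d\times d})$, the first-order coefficients converge to $S$ uniformly on $\Pi_\rho$.*

Appendix A gives the proof. The second assertion identifies $S$ as the coefficient of unrestricted time dependence. Our object is the optimal relative gain

$$g=1-\lim_{n\to\infty}\frac{\inf_{\gamma\in\Pi_\rho}\mathfrak R_n(\gamma)}{\mathfrak R_n(\gamma^G)}. \tag{3}$$

The competitor may depend on $n$. By uniformity, a saturated model has $g=1-\inf_\gamma S(\gamma)/S(\gamma^G)$.

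## 3 ONE RANDOM THRESHOLD ATTAINS THE HIGH-DIMENSIONAL ORACLE

Draw $x\sim\mathcal N(0,I_d)$ and one independent $V\sim\mathrm{Unif}[0,1]$. The **threshold coupling** $\gamma^\star$ is

$$y_i=\begin{cases}x_i,&V\le(1+\rho_i)/2,\\-x_i,&\text{otherwise.}\end{cases} \tag{4}$$

It belongs to $\Pi_\rho$. At $\rho=0$ it is $X_1=\pm\Sigma^{1/2}X_0$, with a single fair sign.

Its value is expressed through one-dimensional integrals. With $F_{ij}=t(1-t)\sqrt{s_is_j/(q_iq_j)}$, define

$$e_i=(1-\rho_i^2)\int_0^1\frac{s_i^2}{q_i^2}\,dt,\qquad H_{ij}=\int_0^1\Big(\frac{s_is_j}{q_iq_j}-2\dot F_{ij}^2\Big)dt,$$

$$\kappa_{ij}=\big(1-\max(\rho_i,\rho_j)\big)\big(1+\min(\rho_i,\rho_j)\big).$$

Put $K_{ij}=\omega_{ij}(e_i+e_j)$, $S_0=\sum_{i,j}K_{ij}$, and $\bar\rho=\max_i\rho_i$. Set

$$g_\infty=\frac2{S_0}\sum_{i,j}\omega_{ij}\kappa_{ij}H_{ij},\qquad \delta=\frac{\sum_j\big(\sum_iK_{ij}^2\big)^{1/2}}{(1-\bar\rho)S_0}. \tag{5}$$

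**Theorem 2 (Explicit full-matrix oracle).** *There is an absolute constant $c$ such that, for every $d$, all $s_i>0$, all $\rho_i\in[0,1)$, and every saturated model,*

$$g_\infty-c\delta\;\le\;1-\frac{S(\gamma^\star)}{S(\gamma^G)}\;\le\;g\;\le\;g_\infty+c\delta. \tag{6}$$

*Proof sketch.* Weighted sums of $x_i^2-1$, or of $y_i^2-1$, concentrate under every coupling because each involves only one marginal. To leading order, the coupling therefore enters only through $-2\sum\omega_{ij}H_{ij}\operatorname{Cov}(x_iy_i,x_jy_j)$. Every $H_{ij}$ turns out to be positive, whatever the scales and nonnegative correlations. All pairs of coordinates thus favor positive dependence, and (4) maximizes it for all pairs at once, to leading order. Appendices B and C contain the proof. □

We say that a sequence of problems is in the *bounded regime* if $1/s_0\le s_i\le s_0$ and $\bar\rho\le\rho_0<1$ for fixed $s_0,\rho_0$. All $K_{ij}$ are then comparable, so $\delta=O(d^{-1/2})$.

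Good conditioning is not necessary. If $s_i=i^{-a}$ with $0\le a<3/2$ and $\bar\rho\le\rho_0$, then $e_i\asymp i^a$ (Appendix B.4) and $K_{ij}\asymp\max(i,j)^{-a}$. Summation again gives $\delta=O(d^{-1/2})$.

The smoothing step of Anonymous (2027) also applies. Replace $(x,y)$ by $\sqrt{1-\varepsilon}\,(x,y)+\sqrt\varepsilon\,(x',y')$, where $(x',y')$ is an independent standardized pair from $\gamma^G$. The new law lies in $\Pi_\rho$ and has a smooth positive density. Its fourth cumulants, and hence its gain, are multiplied by $(1-\varepsilon)^2$.

## 4 THE LIMITING GAIN IS AT MOST ONE THIRD

**Theorem 3 (Sharp ceiling).** *For all $s_i>0$ and $\rho_i\in[0,1)$, the following hold.*

*(i) $0<g_\infty\le1/3$.*

*(ii) If $\Sigma=I_d$ and all $\rho_i$ equal $\rho_0$, then $g_\infty$ does not depend on $d$ and tends to $1/3$ as $\rho_0\uparrow1$.*

*(iii) If $\rho=0$, then $g_\infty\le1/6$. If also $\Sigma=s^2I_d$, then*

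$$g_\infty=\frac{4s}{12s+3\pi(1+s^2)}\le\frac2{3(\pi+2)}\approx0.1297. \tag{7}$$

*Proof sketch.* We prove $6\kappa_{ij}H_{ij}\le e_i+e_j$ for each pair. In the time variable $\log(t/(1-t))$, the logarithmic derivatives of the whitening factors solve Riccati equations. Four integrations by parts then reduce the claim to a pointwise bound by the Taylor series of $\cosh$. See Appendix B. □

In a saturated model, Theorems 2 and 3 give the lower bound

$$S(\gamma)\ge\big(\tfrac23-c\delta\big)S(\gamma^G)\qquad\text{for every }\gamma\in\Pi_\rho, \tag{8}$$

and no constant larger than $2/3$ can replace it. The inequality for $\rho=0$ does not need Gaussian data.

**Corollary 4 (Non-Gaussian data).** *Let $X_1=\Sigma^{1/2}y$, where $y$ is centered, has identity covariance, and satisfies a Poincaré inequality with constant $c_P$. Use a model saturated for $\rho=0$, and measure risk against its population output $\mathcal N(0,\Sigma)$. Then (2) holds, and every coupling with zero cross-covariance satisfies*

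$$S(\gamma)\ge\big(\tfrac56-c'\delta\big)S(\gamma^{\rm ind}),$$

*where $\gamma^{\rm ind}$ is the independent coupling and $c'$ depends only on $c_P$.*

## 5 TWO RESTRICTIONS UNDER WHICH THE GAIN VANISHES

### 5.1 Couplings with a linear mean velocity

Anonymous (2027) note that their improved coupling may have a conditional mean outside the model. In our setting, this is necessary for any gain that persists as $d$ grows.

**Theorem 5 (Realizability excludes a constant gain).** *Consider a saturated model in the bounded regime. Suppose $\gamma\in\Pi_\rho$ makes $X_t$ Gaussian at every time. This holds in particular if $\mathbb E[U\mid X_t,t]$ is linear in $X_t$. Then*

$$S(\gamma)\ge\Big(1-\frac{c(s_0,\rho_0)}d\Big)S(\gamma^G).$$

*Proof sketch.* A Gaussian path leaves one free fourth moment in the cost of each coordinate pair. It also bounds the covariance matrix of $(x_iy_i)_i$ in operator norm. The possible saving is then $O(d)$, against a total of order $d^2$. See Appendix D. □

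### 5.2 A single time profile

Let $\Sigma=s^2I_d$ and $\rho=0$, so that $A_\star=b_s(t)I$ with $b_s=\dot q/(2q)$. The temporal model of Anonymous (2027) has velocities $b_s(t)\Xi x$ with $\Xi$ diagonal. We let $\Xi$ be an arbitrary matrix. This model is not saturated, and we compare it with one that is.

**Theorem 6 (Exact dependence on dimension).** *Fix $s>1$, let $\Sigma=s^2I_d$ and $\rho=0$, and put $\lambda=s-1/s$ and $I_\pm=\frac\pi4(s+1/s)\pm1$.*

*(i) For the model $\{b_s(t)\Xi:\Xi\in\mathbb R^{d\times d}\}$, the gain (3) satisfies*

$$g\le\frac{\Gamma_s}{d+1}\ \text{ for every }d,\qquad \lim_{d\to\infty}dg=\Gamma_s,\qquad \Gamma_s=1+\frac{2(1+\lambda^2)}{3I_-}.$$

*(ii) For saturated models,*

$$g=\frac1{3I_+}\Big(1+\frac{4\lambda}{\sqrt{\pi d}}\Big)+o(d^{-1/2}).$$

*Proof sketch.* Both costs depend only on $|x|^2$, $|y|^2$, and $x^\top y$. The first is convex in $x^\top y$, and the second is concave. Only the second rewards making the endpoints collinear. See Appendix E. □

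The 65.5% gain was obtained at $s=2$, where $\Gamma_2<3.25$. With a full matrix, no coupling of zero cross-covariance gains even 1% in that model once $d\ge324$. Part (ii) shows that the order $d^{-1/2}$ of the error $g-g_\infty$ cannot be improved.

## 6 LIMITATIONS AND CONCLUSION

All comparisons concern the coefficient of $1/n$, so the sample size grows before the dimension does. Training triples are independent, time is uniform, and integration is exact. We do not treat nonlinear models, negative correlations, or cross-covariances that fail to commute with $\Sigma$. The constant $1/3$ is approached by sending $d\to\infty$ and then $\rho_0\uparrow1$. The constant $1/6$ is not claimed to be sharp, although (5) gives the limiting gain for each spectrum.

The oracle here holds the cross-covariance fixed. Changing it can save much more, since $S(\gamma^G)\to0$ as all $\rho_i\uparrow1$. For saturated linear models in the bounded regime, all dependence beyond an aligned cross-covariance is asymptotically worth at most a factor $3/2$ in first-order sample size. One shared random threshold captures all of the available gain.

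## REPRODUCIBILITY AND AI USE STATEMENT

This paper was written by an AI system. Its results are analytic, and the appendices prove them in full. No experiments or machine verification were performed.

## A PROOF OF THE RISK FORMULA

Write $A=A_\star+B$. The excess population loss is $(B,B)$ for the inner product

$$(B,\tilde B)=\int_0^1\operatorname{tr}(BD^2\tilde B^\top)\,dt.$$

Its Gram matrix $G$ in a basis of $\mathcal A$ is positive definite and is the same for all $\gamma\in\Pi_\rho$.

**Terminal curvature.** In whitened coordinates the fitted ODE is $\dot z=Mz$, with $M=D^{-1}BD$. The generated covariance is therefore

$$\Sigma^{1/2}\big(I+N+O(\|B\|^2)\big)\Sigma^{1/2},\qquad N=\int_0^1(M+M^\top)\,dt.$$

The squared Wasserstein distance between $\mathcal N(0,\Sigma+E)$ and $\mathcal N(0,\Sigma)$ is smooth near $E=0$, with leading term $\frac12\sum_{ij}E_{ij}^2/(s_i^2+s_j^2)$ (Bhatia et al., 2019). Hence the terminal error is $\sum_{ij}\omega_{ij}N_{ij}^2+O(\|B\|^3)$. It is bounded on the stabilizing set.

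**Least squares.** This step is the special case of Proposition 2 of Anonymous (2027) that we need. Let $\widehat G$ be the empirical Gram matrix. Let $\bar\xi$ be the empirical mean of the centered score, whose coordinate along a basis element $B$ is $(BX_t)^\top D\dot Z$.

The fixed marginals bound all moments uniformly in $\gamma$. Thus $\widehat G-G$ and $\bar\xi$ are $O(n^{-1/2})$ in every $L^p$ with $p<\infty$. Outside an event of probability $O(n^{-2})$, the inverse $\widehat G^{-1}$ is bounded, the projection is inactive, and

$$\widehat B=G^{-1}\bar\xi+O\big(\|\widehat G-G\|\,\|\bar\xi\|\big).$$

It follows that, uniformly in $\gamma$,

$$\mathfrak R_n(\gamma)=\frac1n\sum_{ij}\omega_{ij}\,\mathbb E\int_0^1\big[(B^{ij}X_t)^\top D\dot Z\big]^2dt+O(n^{-3/2}), \tag{9}$$

where $B^{ij}\in\mathcal A$ represents the linear functional $B\mapsto N_{ij}$ in the inner product above.

**The representer.** For $\Theta=E^{ij}+E^{ji}$, a sum of matrix units,

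$$N_{ij}=\int_0^1\operatorname{tr}(D^{-1}BD\Theta)\,dt=(B,D^{-1}\Theta D^{-1}).$$

In a saturated model, $B^{ij}=D^{-1}\Theta D^{-1}$. The bracket in (9) is then $Z^\top\Theta\dot Z=\partial_t(Z_iZ_j)$, which proves (2).

In a general model, $B^{ij}$ is the orthogonal projection of $D^{-1}\Theta D^{-1}$ onto $\mathcal A$. Along a dense increasing sequence these projections converge in $L^2$. The quadratic form in (9) is bounded on $L^2$ uniformly in $\gamma$, which proves the last assertion. □

## B THE PAIR KERNEL

### B.1 Coordinates and identities

Write $Z_i=\alpha_ix_i+\beta_iy_i$, with $\alpha_i=(1-t)/\sqrt{q_i}$ and $\beta_i=s_it/\sqrt{q_i}$. Put

$$\ell=\log\frac t{1-t},\qquad \sigma_i=\log s_i,\qquad w=\frac{d\ell}{dt}=2+2\cosh\ell.$$

In this appendix, primes denote $\ell$-derivatives. Define

$$f_i=\alpha_i\beta_i=\frac1{2\rho_i+2\cosh(\ell+\sigma_i)},\qquad \tau_i=-\frac{f_i'}{f_i},\qquad \eta_i=2(1-\rho_i^2)f_i^2,$$

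and $\tau=w'/w=\tanh(\ell/2)$. Direct differentiation gives

$$1-\tau_i^2=4\rho_if_i+2\eta_i,\qquad \tau_i'=\tfrac12(1-\tau_i^2)+\eta_i,\qquad \tau'=\tfrac12(1-\tau^2)=\frac2w. \tag{10}$$

Fix $i,j$. Abbreviate $H=H_{ij}$, $\kappa=\kappa_{ij}$, $F=F_{ij}=\sqrt{f_if_j}$, and

$$T=\tau_i+\tau_j,\quad \Delta=\tau_i-\tau_j,\quad \eta=\eta_i+\eta_j,\quad \sigma=\tfrac12(\sigma_i+\sigma_j),\quad \epsilon=\tfrac12(\sigma_i-\sigma_j).$$

Since $\beta_i/\alpha_i=e^{\ell+\sigma_i}$,

$$Z_iZ_j=F\,(e^{-\ell}Y_0+Y_1+e^\ell Y_2), \tag{11}$$

where $Y_0=e^{-\sigma}x_ix_j$, $Y_1=e^{-\epsilon}x_iy_j+e^\epsilon y_ix_j$, and $Y_2=e^\sigma y_iy_j$.

Treat $x_i,y_i,x_j,y_j$ as four formal variables. The coefficient of their product in $\int_0^1[\partial_t(Z_iZ_j)]^2dt$ is

$$2\int_{\mathbb R}w\big[(F'-F)(F'+F)+F'^2\big]d\ell=-2H. \tag{12}$$

Let $\langle\varphi\rangle=\int_{\mathbb R}\varphi\,wf_if_j\,d\ell$. This integral is not normalized. Because $F'=-TF/2$,

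$$H=\langle1-\tfrac12T^2\rangle,\qquad e_i=(1-\rho_i^2)\int_{\mathbb R}wf_i^2\,d\ell. \tag{13}$$

The weight $wf_if_j$ decays like $e^{-|\ell|}$. If $\varphi$ and $\varphi'$ grow at most polynomially, integration by parts gives

$$\langle\varphi'\rangle=\langle(T-\tau)\varphi\rangle. \tag{14}$$

Taking $\varphi=T$ and $\varphi=\tau$ yields

$$\langle T^2\rangle=\langle T'\rangle+\langle T\tau\rangle,\qquad 2\langle T\tau\rangle=\langle1+\tau^2\rangle. \tag{15}$$

### B.2 Positivity

Since $\rho_i\ge0$, (10) gives $\tau_i'\le1-\tau_i^2$. Hence $T'\le2-\frac12(T^2+\Delta^2)$. Substituting this in (15) and using (13),

$$6H\ge\langle1-\tau^2+\Delta^2\rangle>0. \tag{16}$$

The first inequality is an equality when $\rho_i=\rho_j=0$.

### B.3 The constant one third

We prove

$$6\kappa H\le e_i+e_j. \tag{17}$$

Put $\psi=\log(f_j/f_i)$, $\zeta=T-2\tau$, and $r=|\rho_i-\rho_j|$. Then $\psi'=\Delta$.

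**Step 1: an identity for $H$.** By (10), $T'=1-\frac14(T^2+\Delta^2)+\eta$. Thus (15) reads

$$\langle5T^2+\Delta^2-4-4\eta-4T\tau\rangle=0,\qquad \langle8T\tau-4-4\tau^2\rangle=0.$$

Subtracting both from $\langle4\rangle-12H=\langle6T^2-8\rangle$ gives

$$\langle4\rangle-12H=\langle\zeta^2+4\eta-\Delta^2\rangle. \tag{18}$$

**Step 2: the Gaussian terms.** For this step only, assume by symmetry that $\rho_i\ge\rho_j$. Then

$$\frac{1-\rho_i^2}\kappa=1+\frac r{1+\rho_j},\qquad \frac{1-\rho_j^2}\kappa=1+\frac r{1-\rho_i}.$$

By (13), the arithmetic–geometric mean inequality, and $\kappa\le1$, we get $(e_i+e_j)/\kappa\ge\langle2\cosh\psi+2r\rangle$. Together with (18),

$$\frac{2(e_i+e_j)}\kappa-12H\ge\big\langle4(\cosh\psi-1)+4r+\zeta^2+4\eta-\Delta^2\big\rangle. \tag{19}$$

**Step 3: rewriting the negative term.** Apply (14) to $\psi\Delta$ and to $\frac12\tau\psi^2$:

$$\langle\Delta^2\rangle=\langle\psi(T\Delta-\Delta')\rangle-\langle\tau\psi\Delta\rangle,\qquad -\langle\tau\psi\Delta\rangle=\big\langle\psi^2\big(\tfrac14-\tfrac34\tau^2-\tfrac12\zeta\tau\big)\big\rangle.$$

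By (10),

$$J:=\psi(T\Delta-\Delta')=\psi\big[6(\rho_jf_j-\rho_if_i)+4(\eta_j-\eta_i)\big].$$

Since $|\tau|\le1$, we have $-\frac12\zeta\tau\psi^2\le\zeta^2+\psi^4/16$. Therefore

$$\langle\Delta^2\rangle\le\big\langle J+\tfrac14\psi^2+\zeta^2+\tfrac1{16}\psi^4\big\rangle. \tag{20}$$

**Step 4: a pointwise bound.** We claim that

$$J-4\eta\le\tfrac74\psi^2+\tfrac94r. \tag{21}$$

Both sides are symmetric in $i,j$, so at a given $\ell$ we may assume $\psi\ge0$. Using $f_j-f_i\le f_j\psi$, $4(\psi-1)\le\psi^2$, and (10),

$$6\rho_j(f_j-f_i)\psi+4\psi(\eta_j-\eta_i)-4\eta\le(6\rho_jf_j+\eta_j)\psi^2\le\tfrac32\psi^2.$$

The remaining part of $J$ is $6(\rho_j-\rho_i)f_i\psi$. It is nonpositive unless $\rho_j-\rho_i=r>0$. In that case

$$rf_i^2\le\rho_jf_j^2\le\frac{\rho_j}{4(1+\rho_j)^2}\le\frac1{16},$$

so $6rf_i\psi\le\frac14\psi^2+36r^2f_i^2\le\frac14\psi^2+\frac94r$. This proves (21).

**Conclusion.** Combining (19)–(21),

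$$\frac{2(e_i+e_j)}\kappa-12H\ge\big\langle4(\cosh\psi-1)-2\psi^2-\tfrac1{16}\psi^4+\tfrac74r\big\rangle\ge0,$$

because $4(\cosh\psi-1)\ge2\psi^2+\psi^4/6$. This is (17). Summing with weights $\omega_{ij}$ and using (16) proves Theorem 3(i).

For part (ii), all pairs are identical and $g_\infty=H/\langle1\rangle$. As $\rho_0\uparrow1$ with $s_i=1$, we have $f_i\to1/w$ and $\tau_i\to\tau$. Hence $\zeta\to0$ and $\eta\to0$, while $\Delta=0$. Dominated convergence in (18) gives $H/\langle1\rangle\to1/3$. □

### B.4 Zero cross-covariance

Let $\rho_i=\rho_j=0$. From (13),

$$e_i=1+\tfrac\pi2\cosh\sigma_i. \tag{22}$$

For general $\rho_i\in[0,1)$, the function $f_i$ is between one half and one times its value at $\rho_i=0$. This gives the estimate $e_i\asymp(1-\rho_i^2)(s_i+1/s_i)$ used in Section 3.

Put $u=\ell+\sigma$ and $h=\cosh\epsilon$. Then

$$f_if_j=\frac1{4(h^2+\sinh^2u)},\qquad \Delta=4f_if_j\sinh2\epsilon,\qquad \int_{\mathbb R}\Delta\,du=4\epsilon.$$

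Consequently $\langle1-\tau^2\rangle=4\int f_if_j\,du=4\epsilon/\sinh2\epsilon\le2/h$, with value $2$ at $\epsilon=0$.

The part of $w$ that is even in $u$ is $2+2\cosh\sigma\cosh u\le2(1+\cosh\sigma)\cosh u$. Substituting $v=\sinh u$,

$$\langle\Delta^2\rangle\le2(1+\cosh\sigma)\int_{\mathbb R}\frac{h^2(h^2-1)}{(h^2+v^2)^3}\,dv=\frac{3\pi}4(1+\cosh\sigma)\frac{h^2-1}{h^3}.$$

By (22) and equality in (16),

$$\frac{e_i+e_j}2-6H\ge1+\frac\pi2h\cosh\sigma-\frac2h-\frac{3\pi}4(1+\cosh\sigma)\frac{h^2-1}{h^3}.$$

The right side increases with $\cosh\sigma$, since $2h^4-3h^2+3>0$. At $\cosh\sigma=1$, multiply it by $h^3$ and put $z=h^2-\frac32$. Convexity gives $h^3\ge(3/2)^{3/2}(1+z)\ge1.837(1+z)$, so the product is

$$h^3-2h^2+\frac\pi2\Big(\frac34+z^2\Big)\ge0.015-0.163z+1.5z^2>0.$$

The last quadratic has negative discriminant. Thus $12H\le e_i+e_j$, and summation gives $g_\infty\le1/6$.

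If $s_i=s_j$, then $\epsilon=\Delta=0$ and $H=1/3$. With (22), this proves (7) and completes Theorem 3. □

## C PROOF OF THE FULL-MATRIX ORACLE

All implied constants in C.1–C.3 are absolute.

### C.1 The Gaussian value and coefficient bounds

Differentiation gives

$$\dot\alpha_i=-\frac{s_i}{q_i}(\beta_i+\rho_i\alpha_i),\qquad \dot\beta_i=\frac{s_i}{q_i}(\alpha_i+\rho_i\beta_i).$$

Since $\alpha_i^2+\beta_i^2+2\rho_i\alpha_i\beta_i=1$ and $0\le\rho_i<1$,

$$0\le\alpha_i,\beta_i\le1,\qquad |\dot\alpha_i|,|\dot\beta_i|\le\frac{s_i}{q_i},\qquad \int_0^1\mathbb E\dot Z_i^2\,dt=e_i. \tag{23}$$

Under $\gamma^G$, the vectors $Z$ and $\dot Z$ are independent at each time. The expected integral in (2) is then $e_i+e_j$ for $i\ne j$, and $4e_i$ for $i=j$. Hence

$$S_0\le S(\gamma^G)=S_0+\sum_iK_{ii}\le(1+\delta)S_0. \tag{24}$$

### C.2 Terms controlled by one marginal

Let $u$ be either $x$ or $y$. Suppose $L_{ij}$ are deterministic with $|L_{ij}|=O(K_{ij}/(1-\bar\rho))$, and $\xi_j$ are any random variables with $\|\xi_j\|_{L^2}=O(1)$. The coordinates of $u$ are independent standard normals, so Cauchy–Schwarz gives

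$$\Big|\sum_{ij}L_{ij}\,\mathbb E[(u_i^2-1)\xi_j]\Big|\le\sum_j\|\xi_j\|_{L^2}\Big(2\sum_iL_{ij}^2\Big)^{1/2}=O(\delta S_0). \tag{25}$$

This holds for every coupling. By symmetry of $K$, it also holds with $i$ and $j$ exchanged.

Put $k_i=x_iy_i$. The expression

$$\int_0^1\big(\dot Z_i^2Z_j^2+Z_i^2\dot Z_j^2+2Z_i\dot Z_iZ_j\dot Z_j\big)dt$$

is a bilinear form in $(x_i^2,y_i^2,k_i)$ and $(x_j^2,y_j^2,k_j)$. By (23), its coefficients are $O((e_i+e_j)/(1-\bar\rho))$. Thus (25) allows us to replace every $x_i^2$ and $y_i^2$ by $1$ in (2), with total error $O(\delta S_0)$.

What remains is affine in each of $k_i$ and $k_j$. Its value at their means $(\rho_i,\rho_j)$ is the value for two independent Gaussian pairs, namely $e_i+e_j$. Its mixed coefficient is $-2H_{ij}$ by (12). Hence

$$S(\gamma)=S_0-2\sum_{ij}\omega_{ij}H_{ij}\operatorname{Cov}(k_i,k_j)+O(\delta S_0). \tag{26}$$

### C.3 An optimality certificate

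If $\rho_i\ge\rho_j$, put $\Lambda_{ij}=\frac14(x_i-y_i)^2(x_j+y_j)^2$. Otherwise put $\Lambda_{ij}=\Lambda_{ji}$.

Let $p_i=\frac12(x_i^2+y_i^2)-1$. In the first case $\Lambda_{ij}=(1-k_i+p_i)(1+k_j+p_j)$, so

$$\mathbb E\Lambda_{ij}=\kappa_{ij}-\operatorname{Cov}(k_i,k_j)+\mathbb E\big[p_i(1+k_j+p_j)+p_j(1-k_i)\big].$$

After summation with weights $\omega_{ij}H_{ij}$, the last expectation is covered by (25). The indicator of the ordering is absorbed into $L_{ij}$. Substituting into (26),

$$S(\gamma)=(1-g_\infty)S_0+2\sum_{ij}\omega_{ij}H_{ij}\,\mathbb E\Lambda_{ij}+O(\delta S_0). \tag{27}$$

The sum is nonnegative by (16). It vanishes under $\gamma^\star$, because $\rho_i\ge\rho_j$ forces $y_i=x_i$ or $y_j=-x_j$ in (4). Dividing by $S(\gamma^G)$, and using (24) and $0<g_\infty\le1/3$, proves Theorem 2. □

### C.4 Proof of Corollary 4

Appendix A uses only the second moments of the data and finiteness of its higher moments, which the Poincaré inequality supplies. The same inequality gives

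$$\operatorname{Var}\Big(\sum_ia_iy_i^2\Big)\le4c_P\sum_ia_i^2,\qquad \mathbb Ey_i^4\le1+4c_P.$$

Thus (25)–(27) hold with constants depending on $c_P$. By Theorem 3(iii), $S(\gamma)\ge(\frac56-O(\delta))S_0$. Under independence, $\operatorname{Cov}(k_i,k_j)=\mathbf 1_{i=j}$, so (26) gives $S(\gamma^{\rm ind})\le(1+O(\delta))S_0$. These bounds and $S\ge0$ prove the claim. □

## D PROOF OF THE REALIZABILITY BOUND

If the conditional mean is linear, it equals $A_\star X_t$. Then $\mathbb E[\dot Z\mid Z]=0$ for almost every $t$, so the characteristic function of $Z$ is constant in time. It therefore suffices to assume that $Z\sim\mathcal N(0,I_d)$ for all $t$.

Write $\mathbb D=\mathbb E_\gamma-\mathbb E_{\gamma^G}$ and $\chi_{ij}=\mathbb D[k_ik_j]$. We have $\mathbb D[(Z_iZ_j)^2]=0$ at every time. Comparing powers of $e^\ell$ in the square of (11) gives

$$\mathbb DY_0^2=\mathbb DY_0Y_1=\mathbb DY_1Y_2=\mathbb DY_2^2=0,\qquad \mathbb DY_1^2=-2\,\mathbb DY_0Y_2=-2\chi_{ij}.$$

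Hence

$$\mathbb D\int_0^1[\partial_t(Z_iZ_j)]^2dt=\chi_{ij}\int w\big[2(F'^2-F^2)-2F'^2\big]d\ell=-2\chi_{ij}\int wf_if_j\,d\ell.$$

The matrix $Q_{ij}=\omega_{ij}\int wf_if_j\,d\ell$ is a Gram matrix, because $\omega_{ij}=\frac12\int_0^\infty e^{-u/s_i^2}e^{-u/s_j^2}du$. Also $\chi=\operatorname{Cov}_\gamma(k)-\operatorname{Cov}_{\gamma^G}(k)$. Therefore

$$S(\gamma^G)-S(\gamma)=2\operatorname{tr}(Q\chi)\le2\,\|\operatorname{Cov}_\gamma(k)\|_{\rm op}\operatorname{tr}Q.$$

At $t=1/2$,

$$2f_ik_i=Z_i^2-\alpha_i^2x_i^2-\beta_i^2y_i^2,\qquad 2f_i\ge\frac1{1+s_0}.$$

Each of $Z,x,y$ is a standard Gaussian vector. By the triangle inequality, the standard deviation of $\sum_ia_ik_i$ is at most $3\sqrt2(1+s_0)|a|$. Thus $\|\operatorname{Cov}_\gamma(k)\|_{\rm op}\le18(1+s_0)^2$.

In the bounded regime, $\operatorname{tr}Q=O(d)$ and $S(\gamma^G)\asymp d^2$. This proves Theorem 5. □

## E PROOF OF THE ISOTROPIC ASYMPTOTICS

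### E.1 A common formula for the two models

Here $Z=x\cos\vartheta+y\sin\vartheta$, with $\tan\vartheta=st/(1-t)$. Moreover $\dot\vartheta=s/q$ and $\sqrt q=s/(s\cos\vartheta+\sin\vartheta)$.

For a saturated model, (2) is proportional to the expected integral of $\|\partial_\vartheta(ZZ^\top)\|_F^2$ against

$$\dot\vartheta^2dt=s^{-1}(s\cos\vartheta+\sin\vartheta)^2d\vartheta.$$

For the single-profile model, the representer in (9) is $b_s\Theta\log s\big/\int_0^1b_s^2q\,dt$. The corresponding weight is proportional to $b_s^2q^2\dot\vartheta^2dt$, and hence to

$$b_s^2\,dt=s^{-1}(s\sin\vartheta-\cos\vartheta)^2d\vartheta.$$

The two weights on $[0,\pi/2]$ are $\frac12(s+1/s)\pm(\frac\lambda2\cos2\vartheta+\sin2\vartheta)$, with the plus sign for the saturated model.

Put $R_0=|x|^2$, $R_1=|y|^2$, $m=R_0-R_1$, and, in this appendix, $k=x^\top y$. Expanding $\partial_\vartheta(ZZ^\top)=(xy^\top+yx^\top)\cos2\vartheta-(xx^\top-yy^\top)\sin2\vartheta$ gives

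$$\|\partial_\vartheta(ZZ^\top)\|_F^2=\tfrac12(R_0+R_1)^2+\tfrac12(4k^2-m^2)\cos4\vartheta-2km\sin4\vartheta.$$

After integration, the two risk coefficients are fixed positive multiples of

$$\mathcal C_\pm(\gamma)=\tfrac12I_\pm\,\mathbb E(R_0+R_1)^2\mp\tfrac16\,\mathbb E(4k^2+4\lambda km-m^2). \tag{28}$$

Under independence, $\mathcal C_\pm=2I_\pm d(d+1)$. Under every coupling, $R_0$ and $R_1$ are $\chi_d^2$ variables, so

$$\mathbb E(R_0+R_1)^2=4d(d+2)-\mathbb Em^2,\qquad \mathbb Em^2\le8d, \tag{29}$$

$$\mathbb E|m|\le2\,\mathbb E|R_0-d|=(4+o(1))\sqrt{d/\pi}. \tag{30}$$

### E.2 Admissible designs

Let $R_0,R_1$ be the $\chi_d^2$ quantiles at $V$ and $1-V$. The standardized $\chi_d^2$ law converges to $\mathcal N(0,1)$ together with its second moment, so its quantile function converges in $L^2$. The upper bounds in (29) and (30) are therefore attained asymptotically.

Choose any function $k(R_0,R_1)$ that is odd under exchange of its arguments and satisfies $|k|\le\sqrt{R_0R_1}$. For $d\ge2$, take two vectors with these squared norms and this inner product, and apply an independent Haar orthogonal matrix to both. Each vector is then standard Gaussian. Since $(R_0,R_1)$ is exchangeable, $\mathbb Eyx^\top=(\mathbb Ek/d)I=0$. The design is thus admissible.

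### E.3 The single-profile model

Completing the square in (28) and using (29),

$$\begin{aligned}\mathcal C_-&=2I_-d(d+2)+\tfrac23\,\mathbb E\big(k+\tfrac\lambda2m\big)^2-\Big(\frac{I_-}2+\frac{1+\lambda^2}6\Big)\mathbb Em^2\\&\ge2I_-d^2-\tfrac43(1+\lambda^2)d.\end{aligned}$$

Division by $2I_-d(d+1)$ gives $g\le\Gamma_s/(d+1)$.

For the converse, use E.2 with $k=-\lambda m/2$ clipped to $[-\sqrt{R_0R_1},\sqrt{R_0R_1}]$. Clipping has probability $o(1)$, and $\mathbb Em^4=O(d^2)$. By Cauchy–Schwarz the square contributes $o(d)$, while $\mathbb Em^2=8d-o(d)$. Hence $dg\to\Gamma_s$.

### E.4 The saturated model

By (28) and (29), uniformly over couplings,

$$\mathcal C_+=2I_+d^2-\tfrac23\,\mathbb E(k^2+\lambda km)+O(d).$$

We have $\mathbb ER_0R_1=d^2+O(d)$. Also $\|\sqrt{R_0R_1}-d\|_{L^2}=O(\sqrt d)$, because the geometric mean lies between $R_0$ and $R_1$. Therefore

$$\mathbb E(k^2+\lambda km)\le\mathbb E\big(R_0R_1+\lambda\sqrt{R_0R_1}\,|m|\big)=d^2+\lambda d\,\mathbb E|m|+O(d).$$

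The design in E.2 with $k=\operatorname{sign}(m)\sqrt{R_0R_1}$ gives equality here and attains (30) asymptotically. Thus

$$\inf_\gamma\mathcal C_+=2I_+d^2-\tfrac23d^2\Big(1+\frac{4\lambda}{\sqrt{\pi d}}\Big)+o(d^{3/2}).$$

Division by $2I_+d(d+1)$ completes the proof of Theorem 6. □
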